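# Sharp Width-Free Generalization Bounds for the Gradient of Deep Neural Networks with $L_{1,\infty}$ Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a ReLU deep neural network (DNN) with two or more hidden layers, the known generalization bounds for losses containing the input gradient grow with the number of weights. In this paper, a bound independent of the width is proved. If the weight matrices have bounded $L_{1,\infty}$ norm and the input coordinates have bounded conditional densities, then the generalization gap is $O((\log d/n)^{1/4})$ for $n$ samples in dimension $d$, with polynomial dependence on the depth. This order is shown to be exact in high dimension, already for two hidden layers. For two hidden layers in a fixed dimension, the exponent is shown to be $\min\{1/2,(d+3)/(4d)\}$. Finally, the minimax $L^p$ error for learning the gradient in high dimension is shown to be $n^{-\min\{1/4,1/(3p)\}}$ up to logarithmic factors, whether or not gradient labels are provided.

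**Keywords.** Deep neural network, $L_{1,\infty}$ normalization, path norm, input gradient, Rademacher complexity, deep Ritz method, Sobolev training.

## 1. Introduction

Deep neural networks (DNNs) are often trained with a loss that contains the gradient of the network with respect to its input. Examples are the deep Ritz method for differential equations [5], Sobolev training [3], and gradient penalties [9]. For losses that contain only the value of the network, generalization is controlled by the norms of the weights, however wide the network is [2, 8, 18]. To our knowledge, it has remained open whether the same holds for the gradient of a deep ReLU network. The difficulty is that the derivative of ReLU is a step function, so the usual contraction argument does not apply.

In this paper, we answer this question for DNNs with $L_{1,\infty}$ normalization, or equivalently, with bounded path norm. There are three results.

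1. Under a density condition on the input, the gradient generalizes at the rate $n^{-1/4}$, uniformly over all widths.
2. This rate is sharp from two hidden layers on, and the density condition cannot be dropped.
3. The minimax rate for learning the gradient in high dimension is determined up to logarithmic factors.

We now describe these results together with the earlier work.

For one hidden layer, norm-based bounds for gradient losses are known [14]. For deeper networks with piecewise polynomial activations, the known bounds count parameters [4, 22]. In particular, Yang, Yang and Xiang [22] obtain the order $NL/\sqrt n$, up to logarithms, for ReLU networks of width $N$ and depth $L$. This bound is vacuous for over-parameterized networks. Such networks are treated in [10] when the activation is smooth, with an exponent that deteriorates with the dimension. For norm-constrained deep ReLU networks, Li and Yang [12] recently bounded the approximation error in Sobolev norms.

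We bound the statistical error for the same class. For path norm $K$ and a $\Lambda$-Lipschitz loss, the generalization gap is at most
$$C\Lambda K\sqrt{\kappa L}\,\Big(\frac{L+\log d}{n}\Big)^{1/4},$$
where $\kappa$ bounds the conditional density of each input coordinate.

The proof controls the bends of the graph of the network. Yu and Gao [23] trace the bend between two adjacent faces to one unit and bound it by row norms. Nakhleh and Nowak [17] bound the total bending along a line. Such estimates do not control the gradient at the sample points, because the bends can be placed after the sample is drawn. We compensate the bend of each unit by a convex decomposition, using the recursion of Zhang, Naitzat and Lim [24]. The main observation is that both convex parts are again networks, with path norm only $L+1$ times larger. Convexity then bounds derivatives by finite differences at every point.

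Foster, Sekhari and Sridharan [6] show that dimension-free uniform convergence fails for the *parameter* gradient of a ReLU unit, and recover it under a margin condition. For the input gradient we need no margin condition. We show that the dependence of our bound on $n$, $d$ and $\kappa$ is optimal when $d\ge n^2$. We also find the exact exponent for two hidden layers in every fixed dimension. It is smaller than $1/2$ exactly when $d\ge4$.

Gradient labels were proposed in [3] as a way to reduce the sample complexity. We show that, for normalized deep ReLU networks in high dimension, they do not improve the minimax exponent, even when the goal is to learn the gradient itself.

Section 2 gives the definitions. The upper bound is proved in Section 3 and its sharpness in Section 4. The minimax rate is obtained in Section 5, and Section 6 lists some remaining problems.

## 2. $L_{1,\infty}$ normalization and gradient complexity of DNN

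In this section, we define the class of networks and reduce generalization to one complexity measure. Let $\Omega=[-1,1]^d$, $\sigma(t)=\max\{t,0\}$ and $n\ge3$. The letters $C,c$ denote positive absolute constants, and $C_d,c_d$ may depend on $d$.

### 2.1 The DNN and its gradient

A DNN with $L\ge1$ hidden layers computes a function on $\mathbb R^d$ by
$$z_0=x,\qquad z_l=\sigma(W_lz_{l-1}+b_l)\quad(1\le l\le L),\qquad f(x)=W_{L+1}z_L+b_{L+1}.$$
We write $\nabla f=(\partial_1f,\dots,\partial_df)$ for the gradient computed by back-propagation with $\sigma'(t)=1\{t>0\}$. It is defined everywhere, and it is the classical gradient outside finitely many hyperplanes.

**Definition 2.1.** $\mathcal N_L$ is the set of DNNs with $L$ hidden layers, of arbitrary finite widths, in which every row of every matrix $(W_l,b_l)$, $1\le l\le L+1$, has $\ell_1$ norm at most $1$.

After rescaling the units, $K\mathcal N_L$ is the class of networks with path norm at most $K$ [18]. It contains every bias-free network with $\sqrt d\prod_l\|W_l\|_F\le K$.

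**Lemma 2.1.** The class $\mathcal N_L$ has the following properties.

1. It is convex and symmetric.
2. If $u$ is a hidden pre-activation of a network in $\mathcal N_L$, then $\sigma(\pm u)\in\mathcal N_L$. If $g\in\mathcal N_1$ and $L\ge2$, then $\sigma(g)\in\mathcal N_L$.
3. Every $f\in\mathcal N_L$ satisfies $|f|\le1$ and $\|\nabla f\|_1\le1$ on $\Omega$.

*Proof.* For (1), place the networks side by side and combine their output rows. For (2), pass the nonnegative value through the remaining layers with weight $1$. Part (3) follows by induction on the layers. ∎

Throughout, $\epsilon_1,\epsilon_2,\dots$ are independent random signs and
$$r_n=2\sqrt{\frac{L+2+\log(d+1)}{n}}.$$

**Lemma 2.2** ([8]; see [11, Section 2] for biases). If $B\ge1$ and $x_1,\dots,x_n\in[-B,B]^d$, then
$$\mathbb E\sup_{f\in\mathcal N_L}\frac1n\sum_{i}\epsilon_if(x_i)\le Br_n .$$

### 2.2 The gradient complexity

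Let $X,X_1,\dots,X_n$ be independent with law $\mu$ on $\Omega$.

**Assumption 2.1.** Given the other coordinates, each coordinate of $X$ has a conditional density bounded by $\kappa$.

Then $\kappa\ge1/2$ and $\mu$ is absolutely continuous. The uniform law has $\kappa=1/2$. An arbitrary law on $[-1+\nu,1-\nu]^d$, perturbed by independent uniform noise on $[-\nu,\nu]^d$, has $\kappa=1/(2\nu)$. Neither value depends on $d$.

**Definition 2.2.** Let $\eta,\eta_1,\dots,\eta_n$ be independent and uniform on $\{-1,1\}^d$, and independent of the inputs. The *gradient complexity* of $\mathcal N_L$ is
$$G_n(\mathcal N_L)=\mathbb E\sup_{f\in\mathcal N_L}\frac1n\sum_{i=1}^n\langle\eta_i,\nabla f(X_i)\rangle .$$

By Lemma 2.1(3), $G_n(\mathcal N_L)\le1$.

Let $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$ be i.i.d. labeled samples. Let $\ell(u,v,z)$ be a loss with $\ell(0,0,Z)$ integrable. Assume that it is $\Lambda$-Lipschitz in $(u,v)$, for the Euclidean norm, on $\{|u|\le K,\ \|v\|_2\le K\}$. Put
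$$\mathcal L(f)=\mathbb E\,\ell(f(X),\nabla f(X),Z),\qquad \widehat{\mathcal L}(f)=\frac1n\sum_i\ell(f(X_i),\nabla f(X_i),Z_i).$$

**Lemma 2.3.** For either sign,
$$\mathbb E\sup_{f\in K\mathcal N_L}\pm\big(\mathcal L(f)-\widehat{\mathcal L}(f)\big)\le2\sqrt2\,\Lambda K\big(G_n(\mathcal N_L)+\min\{1,r_n\}\big).$$
If $\ell$ does not depend on $u$, the term $\min\{1,r_n\}$ can be omitted.

*Proof.* Maurer's inequality [16] states that, for $\Lambda$-Lipschitz functions $\ell_i$ on $\mathbb R^k$ and a bounded set $A\subset(\mathbb R^k)^n$,
$$\mathbb E\sup_{a\in A}\sum_i\epsilon_i\ell_i(a_i)\le\sqrt2\,\Lambda\,\mathbb E\sup_{a\in A}\sum_{i,j}\epsilon_{ij}a_{ij},$$
where the $\epsilon_{ij}$ are independent signs. Extend the loss to all $(u,v)$ by projection. Symmetrize, which costs a factor $2$, and apply the inequality with $a_i=(f(X_i),\nabla f(X_i))$. The first coordinate is bounded by Lemmas 2.1(3) and 2.2. The other coordinates give $G_n(\mathcal N_L)$. ∎

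## 3. Upper bound for the gradient complexity of DNN

In this section, we bound $G_n(\mathcal N_L)$ independently of the width.

We first look at one hidden layer. For $g\in\mathcal N_1$ and each $j$, there are open half-spaces $H_k$ such that
$$\partial_jg=\sum_kc_k1_{H_k},\qquad\sum_k|c_k|\le1. \tag{1}$$
Half-spaces have finite VC dimension, so $G_n(\mathcal N_1)\le C_dn^{-1/2}$. With two hidden layers, the sets $\{g>0\}$ with $g\in\mathcal N_1$ appear in the gradient. These sets shatter every finite set, because scaling $g$ down does not change them. So a different argument is needed.

### 3.1 Convex decomposition of DNN

Call a function on $\mathbb R^d$ *$a$-Lipschitz*, for $a\in[0,\infty)^d$, if it is $a_j$-Lipschitz in the $j$-th coordinate for every $j$. We write $\partial P(x)$ for the subdifferential of a convex function $P$.

**Lemma 3.1.** For every $f\in\mathcal N_L$, there are $a$ with $\|a\|_1\le1$ and convex $a$-Lipschitz functions $P,Q$ such that

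1. $f=(P-Q)/2$;
2. for every $x$, $\nabla f(x)=(p-q)/2$ for some $p\in\partial P(x)$ and $q\in\partial Q(x)$;
3. $P,Q\in(L+1)\mathcal N_L$.

*Proof.* We construct $(P_u,Q_u,a_u)$, with all the stated properties except (3), for every scalar $u$ computed in the network. We also keep track of $F_u=(P_u+Q_u)/2$.

For an input coordinate $u=x_j$, take $P_u=x_j$, $Q_u=-x_j$ and $a_u=e_j$. Then $F_u=0$.

For $u=\sum_kw_ku_k+b$ with $\sum_k|w_k|\le1$, let $w_k^\pm=\sigma(\pm w_k)$ and take
$$P_u=\sum_k(w_k^+P_{u_k}+w_k^-Q_{u_k})+b,\qquad Q_u=\sum_k(w_k^+Q_{u_k}+w_k^-P_{u_k})-b,$$
with $a_u=\sum_k|w_k|a_{u_k}$. The same nonnegative combinations of subgradients give (2). Moreover,
$$F_u=\sum_k|w_k|F_{u_k}. \tag{2}$$

For $v=\sigma(u)$, take $P_v=\max\{P_u,Q_u\}$, $Q_v=Q_u$ and $a_v=a_u$. These functions are convex and $a_v$-Lipschitz, and $(P_v-Q_v)/2=v$. Write $\nabla u(x)=(p-q)/2$.

- If $u(x)>0$, then $P_v(x)=P_u(x)$, so $p\in\partial P_v(x)$ and $\nabla v(x)=(p-q)/2$.
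- If $u(x)\le0$, then $P_v(x)=Q_u(x)$, so $q\in\partial P_v(x)$ and $\nabla v(x)=0=(q-q)/2$.

Since $P_u=F_u+u$ and $Q_u=F_u-u$, we have
$$F_v=\tfrac12\big(F_u+|u|+F_u-u\big)=F_u+\sigma(-u). \tag{3}$$

By Lemma 2.1 and equations (2) and (3), induction gives $F_v\in l\,\mathcal N_L$ for every output $v$ of the $l$-th hidden layer. Hence $F_f\in L\,\mathcal N_L$. Therefore $P_f=F_f+f$ and $Q_f=F_f-f$ belong to $(L+1)\mathcal N_L$. ∎

The next two lemmas use Assumption 2.1.

**Lemma 3.2.** If $P$ is convex and $a$-Lipschitz with $\|a\|_1\le1$, then for $\tau>0$,
$$\mathbb E\,[P(X+\tau\eta)-P(X)]\le\kappa\tau^2 .$$

*Proof.* Add the coordinates of $\tau\eta$ to $X$ one at a time. At step $j$, condition on the signs already used and on all coordinates of $X$ except the $j$-th. As a function of that coordinate, $P$ is a convex $a_j$-Lipschitz function $\phi$. The increment, averaged over the new sign, is
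$$\tfrac12\big(\phi(t+\tau)+\phi(t-\tau)-2\phi(t)\big)=\tfrac12\int\sigma(\tau-|t-y|)\,d\phi'(y).$$
This is nonnegative, and its integral over $t\in\mathbb R$ is $\frac12\tau^2\int d\phi'\le a_j\tau^2$. So the expected increment is at most $\kappa a_j\tau^2$. Sum over $j$. ∎

**Lemma 3.3.** For $f\in\mathcal N_L$ and $\gamma>0$,
$$\mathbb E\,\|\nabla f(X)\|_2^2\,1\{|f(X)|\le\gamma\}\le4\kappa\gamma .$$

*Proof.* Let $\phi$ be the restriction of $f$ to a line parallel to $e_j$. By Lemma 3.1, $|\phi'|\le a_j$ and $\phi'$ has total variation at most $2a_j$. Let $\bar\phi$ be $\phi$ truncated to $[-\gamma,\gamma]$. Integration by parts gives
$$\int_{-1}^1(\phi')^2\,1\{|\phi|\le\gamma\}\,dt=\int_{-1}^1\phi'\,d\bar\phi=\big[\phi'\bar\phi\big]_{-1}^1-\int_{-1}^1\bar\phi\,d\phi'\le4a_j\gamma .$$
Multiply by $\kappa$, average over the other coordinates, and sum over $j$. ∎

### 3.2 Generalization of the gradient

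**Theorem 3.1.** Under Assumption 2.1,
$$G_n(\mathcal N_L)\le5\sqrt{\kappa(L+1)r_n}\le C\sqrt{\kappa L}\,\Big(\frac{L+\log d}{n}\Big)^{1/4}.$$
Consequently, for every loss as in Section 2.2 and either sign,
$$\mathbb E\sup_{f\in K\mathcal N_L}\pm\big(\mathcal L(f)-\widehat{\mathcal L}(f)\big)\le17\,\Lambda K\sqrt{\kappa(L+1)r_n}.$$

*Proof.* Let $\mathcal C$ be the set of convex functions in $(L+1)\mathcal N_L$ that are $a$-Lipschitz for some $a$ with $\|a\|_1\le1$. Fix $0<\tau\le1$ and put $D_P(x,\eta)=P(x+\tau\eta)-P(x)$. By Lemma 3.1 and the subgradient inequality, each $f\in\mathcal N_L$ has $P,Q\in\mathcal C$ such that, at every point,
$$\langle\eta,\nabla f(x)\rangle=\tfrac12\langle\eta,p\rangle+\tfrac12\langle-\eta,q\rangle\le\frac{D_P(x,\eta)+D_Q(x,-\eta)}{2\tau}.$$
Since $-\eta$ has the same law as $\eta$, symmetrization gives
$$\tau\,G_n(\mathcal N_L)\le\mathbb E\sup_{P\in\mathcal C}\frac1n\sum_iD_P(X_i,\eta_i)\le\sup_{P\in\mathcal C}\mathbb ED_P(X,\eta)+2\,\mathbb E\sup_{P\in\mathcal C}\frac1n\sum_i\epsilon_iD_P(X_i,\eta_i).$$
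The first term is at most $\kappa\tau^2$ by Lemma 3.2. For the second, apply Lemma 2.2 to the points $X_i+\tau\eta_i\in[-2,2]^d$ and to the points $X_i$. This bounds it by $2(L+1)(2r_n+r_n)$. Hence
$$G_n(\mathcal N_L)\le\kappa\tau+\frac{6(L+1)r_n}{\tau}.$$

Let $\tau_0=\sqrt{6(L+1)r_n/\kappa}$. If $\tau_0\le1$, we get $G_n(\mathcal N_L)\le2\kappa\tau_0$. If $\tau_0>1$, the same inequality holds because $G_n(\mathcal N_L)\le1\le2\kappa$. As $2\sqrt6<5$, the first claim follows.

The second claim follows from Lemma 2.3, since $\min\{1,r_n\}\le\sqrt{\kappa(L+1)r_n}$ and $12\sqrt2<17$. ∎

As an application, let $\mu$ be uniform, let $|w|\le B$, and let $u^*$ be the weak solution of $-\Delta u+u=w$ in $\Omega$ with zero Neumann data. The deep Ritz method uses the loss $\frac12\|\nabla f\|_2^2+\frac12f^2-wf$.

**Corollary 3.1.** Let $\mathcal F\subset K\mathcal N_L$, and let $\hat f\in\mathcal F$ minimize the empirical Ritz loss over $\mathcal F$ up to an error $\delta$. Then
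$$\mathbb E\|\hat f-u^*\|_{H^1(\mu)}^2\le\inf_{f\in\mathcal F}\|f-u^*\|_{H^1(\mu)}^2+2\delta+CK(K+B)\sqrt L\,\Big(\frac{L+\log d}{n}\Big)^{1/4}.$$

*Proof.* The weak formulation gives $\mathcal L(f)-\mathcal L(u^*)=\frac12\|f-u^*\|_{H^1(\mu)}^2$. For every fixed $f\in\mathcal F$,
$$\mathbb E\mathcal L(\hat f)\le\mathcal L(f)+\delta+\mathbb E\sup_{\mathcal F}(\mathcal L-\widehat{\mathcal L}).$$
Apply Theorem 3.1 with $\Lambda=2K+B$. ∎

## 4. Sharpness of the bound

In this section, we show that two hidden layers already attain the rate in Theorem 3.1. Write $x=(t,x')$ and $X_i=(T_i,X_i')$, where $t$ and $T_i$ are the first coordinates.

### 4.1 A gated sawtooth

A sawtooth of bounded path norm can have slope $\lambda$ and height of order $\lambda^2$. A second hidden layer can therefore switch a gradient of size $\lambda$ on or off with a signal of size $\lambda^2$.

For $0<\rho\le1$ and an integer $J\ge1$, put
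$$\lambda=\frac1{8J},\qquad h=\frac{\rho}{8J^2}. \tag{4}$$
Let $s(t)$ vanish outside $[-\rho,\rho]$ and consist there of $J$ equal triangular teeth, with slopes $\pm\lambda$ and height $h$. Its knots are $t_r=-\rho+r\rho/J$ for $0\le r\le2J$.

**Lemma 4.1.** For $g\in\mathcal N_1$, the network
$$\Gamma_g(x)=\tfrac13\big(\sigma(g(x)+s(t))-\sigma(g(x))\big)$$
belongs to $\mathcal N_L$ for all $L\ge2$, and it vanishes when $|t|\ge\rho$. If $t$ is not a knot, then
$$\nabla\Gamma_g(x)=\begin{cases}s'(t)e_1/3,& g(x)>0,\\ 0,& g(x)<-h\ \text{ or }\ |t|>\rho.\end{cases}$$

*Proof.* We have $s(t)=2\lambda\sum_rc_r\sigma((t-t_r)/2)$, where $c_0=c_{2J}=1$ and $c_r=2(-1)^r$ otherwise. Since $2\lambda\sum_r|c_r|=1$, we get $s\in\mathcal N_1$. By Lemma 2.1,
$$\Gamma_g=\tfrac23\sigma\big((g+s)/2\big)-\tfrac13\sigma(g)\in\mathcal N_L.$$
If $g(x)>0$, both outer units are active. If $g(x)<-h$, both are inactive. If $|t|>\rho$, they cancel. ∎

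### 4.2 High input dimension

The next lemma is a special case of known results on random polytopes [13]. We include a direct proof.

**Lemma 4.2.** Let $n^2\le d\le e^n$ and $\gamma=\sqrt{\log d/(192n)}$. Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]^{d-1}$. With probability tending to $1$ as $n\to\infty$, uniformly in $d$, there is $w$ with $\|w\|_1=1$ and $\langle w,U_i\rangle\ge\gamma$ for all $i$.

*Proof.* We may assume $\log d\ge32$. The columns $V_j=(U_{1j},\dots,U_{nj})$ are independent and uniform on $[-1,1]^n$. Let $A=\{v:\frac1n\sum_iv_i\ge2\gamma\}$.

Since $12\gamma\le1$, the function $\prod_i(1+12\gamma v_i)$ is a probability density relative to the uniform law. Under this density the coordinates are independent, with mean $4\gamma$ and variance at most $1/3$. By Chebyshev's inequality, $A$ has probability at least $1-16/\log d\ge1/2$ under it. The Cauchy–Schwarz inequality then gives
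$$\tfrac14\le\mathbb P(V_j\in A)\,(1+48\gamma^2)^n\le\mathbb P(V_j\in A)\,d^{1/4}.$$
So the size of $S=\{j:V_j\in A\}$ is binomial with mean at least $n^{3/2}/8$. Hence $|S|\ge n^{3/2}/16$ with probability tending to $1$.

Given $S$, the columns in $S$ are independent. By symmetry, each of their entries has mean at least $2\gamma$. Let $w$ be the uniform probability vector on $S$. By Hoeffding's inequality, the conditional probability that $\langle w,U_i\rangle<\gamma$ for some $i$ is at most $ne^{-|S|\gamma^2/2}\le ne^{-\sqrt n/192}$. ∎

**Theorem 4.1.** Let $n$ exceed an absolute constant, $n^2\le d\le e^n$, $L\ge2$ and $\kappa\ge1/2$. Let $\mu$ be uniform on $[-\rho,\rho]\times[-1,1]^{d-1}$ with $\rho=1/(2\kappa)$, so that Assumption 2.1 holds. Then
$$G_n(\mathcal N_L)\ge c\,\min\Big\{1,\ \sqrt\kappa\,\Big(\frac{\log d}{n}\Big)^{1/4}\Big\}.$$

*Proof.* Take $\gamma$ from Lemma 4.2 and $J=\lceil(\kappa\gamma)^{-1/2}\rceil$. By (4),
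$$h\le\gamma/16,\qquad\lambda\ge\tfrac1{16}\min\{1,\sqrt{\kappa\gamma}\}.$$
The signs $y_i=\operatorname{sign}s'(T_i)$ are independent and uniform, and they are independent of the $X_i'$. So Lemma 4.2 applies to $U_i=y_iX_i'$. With probability at least $1/2$, the vector $w$ exists and at least $n/3$ of the $y_i$ equal $1$.

On this event, let
$$g(x)=\tfrac12\sigma(\langle w,x'\rangle)-\tfrac12\sigma(-\langle w,x'\rangle),\qquad f=\Gamma_g.$$
Then $y_ig(X_i)\ge\gamma/2>h$, so $\partial_1f(X_i)=\frac\lambda3\,1\{y_i=1\}$ by Lemma 4.1. On the other hand, $f$ vanishes at $t=\pm\rho$. Therefore
$$\frac1n\sum_i\partial_1f(X_i)\ge\frac\lambda9,\qquad\int\partial_1f\,d\mu=0. \tag{5}$$
Apply Lemma 2.3 with $\ell(u,v,z)=v_1$. The supremum there is always nonnegative, because $0\in\mathcal N_L$. We obtain $\lambda/18\le2\sqrt2\,G_n(\mathcal N_L)$. ∎

**Remark 4.1.** For fixed $L\ge2$, Theorem 4.1 matches Theorem 3.1 and the trivial bound $G_n\le1$, up to a constant factor. Taking $\kappa=\sqrt n$ shows that the density assumption cannot be dropped.

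**Remark 4.2.** The same lower bound holds for the uniform deviation of the Dirichlet energy. For $f$ as in (5), the networks $f_\pm=\frac12(t/2\pm f)\in\mathcal N_L$ satisfy $\|\nabla f_+\|_2^2-\|\nabla f_-\|_2^2=\frac12\partial_1f$ when $t\ne0$. So for one of them, the empirical and true means of $\|\nabla f_\pm\|_2^2$ differ by at least $\lambda/36$.

### 4.3 Fixed input dimension

Let $\mu$ be uniform on $\Omega$ and put $\beta=\min\{1,(d+3)/(2d)\}$. We use three known results. The first two are transferred from the ball to $\Omega$ by a dilation.

**Lemma 4.3.**

1. ([20]) For $g\in\mathcal N_1$ and $m\ge1$, some network in $C_d\mathcal N_1$ with at most $m$ hidden units is within $C_dm^{-(d+3)/(2d)}$ of $g$, uniformly on $\Omega$.
2. ([15]) If $\|u\|_{H^{(d+3)/2}(\mathbb R^d)}\le c_d$, then $u$ is a uniform limit on $\Omega$ of networks in $\mathcal N_1$.
3. ([7, Theorem 5.11], in expectation form) Let $\mathcal H$ be a class of centered functions bounded by $1$, with $L^2$ bracketing numbers $N_{[\,]}(\cdot)$. For i.i.d. $Z_i$ and $0<\varepsilon\le1/2$,
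$$\mathbb E\sup_{H\in\mathcal H}\Big|\frac1n\sum_iH(Z_i)\Big|\le C\Big(\varepsilon+\frac1{\sqrt n}\int_\varepsilon^1\sqrt{1+\log N_{[\,]}(y)}\,dy\Big).$$

**Lemma 4.4.** The class $\mathcal H=\{(x,\eta)\mapsto\langle\eta,\nabla(\sigma\circ g)(x)\rangle:g\in\mathcal N_1\}$ satisfies
$$\log N_{[\,]}(y)\le C_d\,y^{-2/\beta}\log(2/y),\qquad0<y\le1.$$

*Proof.* Fix $m\ge2$. We attach a finite label, made of two parts, to each $g\in\mathcal N_1$.

For the first part, take the network from Lemma 4.3(1) and round its parameters to a grid of mesh $m^{-2}$. The result is uniformly within $C_dm^{-\beta}$ of $g$.

For the second part, we sample from (1), as in [1]. Draw $m$ independent terms, each equal to $\operatorname{sign}(c_k)1_{H_k}$ with probability $|c_k|$, and to $0$ with the remaining probability. The sets $\{H:x\in H\}$ of half-spaces, indexed by $x$, have VC dimension at most $d+1$. So for some draw, the average is within $C_dm^{-1/2}$ of $\partial_jg$ at every point of $\Omega$.

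Do this for every $j$. Describe the half-spaces on $\Omega$ by unit normals and offsets in $[-2\sqrt d,2\sqrt d]$. Record the signs, together with these parameters rounded to mesh $m^{-2}$. Rounding changes an indicator only inside a slab of measure at most $C_dm^{-2}$ around the rounded hyperplane. The union $E$ of these slabs is determined by the label, and $\mu(E)\le C_d/m$.

There are at most $\exp(C_dm\log m)$ labels. Fix one representative $\tilde g$ for each label that occurs. If $g$ has the same label, then $|g-\tilde g|\le\delta:=C_dm^{-\beta}$ on $\Omega$, and $\|\nabla g-\nabla\tilde g\|_1\le C_dm^{-1/2}$ outside $E$. From
$$\nabla(\sigma\circ g)-\nabla(\sigma\circ\tilde g)=1\{g>0\}(\nabla g-\nabla\tilde g)+\big(1\{g>0\}-1\{\tilde g>0\}\big)\nabla\tilde g,$$
we obtain, everywhere on $\Omega$,
$$\|\nabla(\sigma\circ g)-\nabla(\sigma\circ\tilde g)\|_1\le C_dm^{-1/2}+2\cdot1_E+\|\nabla\tilde g\|_1\,1\{|\tilde g|\le\delta\}.$$
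The right side depends only on the label. By Lemma 3.3, its $L^2(\mu)$ norm is at most $C_dm^{-\beta/2}$. Thus each label gives one bracket of that size. Take $m$ of order $y^{-2/\beta}$. ∎

**Theorem 4.2.** For the uniform law and $\alpha=\min\{1/2,(d+3)/(4d)\}$,
$$c_d\,n^{-\alpha}\le G_n(\mathcal N_2)\le C_d\,n^{-\alpha}\log^{3/2}n .$$
The lower bound holds for every $L\ge2$.

*Proof.* Up to an additive constant, a network in $\mathcal N_2$ is $\sum_kc_k\sigma(g_k)$ with $g_k\in\mathcal N_1$ and $\sum_k|c_k|\le1$. So $G_n(\mathcal N_2)$ is bounded by the left side of Lemma 4.3(3) for the class in Lemma 4.4. The entropy integral is at most $C_d\,\varepsilon^{1-1/\beta}\log^{3/2}(2/\varepsilon)$. Since $\alpha=\beta/2$, the choice $\varepsilon=n^{-\beta/2}/2$ gives the upper bound.

For $d\le3$, the lower bound follows from the networks $\pm t/2$ and Khintchine's inequality.

For $d\ge4$, divide $\Omega$ into $q^d$ equal cubes, where $q=\lceil(2n)^{1/d}\rceil$. At least half of them have no sample point in their interior. Let $S$ be the set of their centers. Fix a smooth function $\chi$ that is supported in $(-1,1)^d$ and equals $1$ on $[-\frac12,\frac12]^d$. Put
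$$\Phi(x)=\sum_{z\in S}\chi(q(x-z)).$$
The supports are disjoint, so $\|\Phi\|_{H^k}\le C_{d,k}\,q^k$ for integers $k$. By interpolation, this also holds for $k=(d+3)/2$.

Let $\gamma=c_dq^{-(d+3)/2}$ with $c_d$ small. By Lemma 4.3(2) and convexity, some $g\in\mathcal N_1$ is uniformly within $\gamma/2$ of $\gamma(2\Phi-1)$. Then $g(X_i)\le-\gamma/2$ for all $i$, while $g>0$ on a set of measure at least $2^{-d-1}$.

Take $\rho=1$ and $J=\lceil\gamma^{-1/2}\rceil$, so that $h\le\gamma/8$. By Lemma 4.1, almost surely $\nabla\Gamma_g(X_i)=0$ for all $i$, and
$$\int\|\nabla\Gamma_g\|_2\,d\mu\ge2^{-d-1}\lambda/3\ge c_d\,n^{-(d+3)/(4d)}.$$
Apply Lemma 2.3 with $\ell(u,v,z)=\|v\|_2$. ∎

## 5. Minimax rate for learning the gradient of DNN

In this section, we show that slow rates hold for every learning algorithm. Let $\mu$ be uniform on $\Omega$ and $1\le p<\infty$. An estimator $\widehat V$ maps the noiseless data $(X_i,f(X_i),\nabla f(X_i))_{i\le n}$ to a vector field on $\Omega$. Define
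$$\mathcal E_p=\inf_{\widehat V}\sup_{f\in\mathcal N_L}\mathbb E\,\|\widehat V-\nabla f\|_{L^p},\qquad\alpha_p=\min\Big\{\frac14,\frac1{3p}\Big\},$$
where $\|V\|_{L^p}^p=\int\|V\|_2^p\,d\mu$.

The following lemma is the zero-training-error case of [21, Theorem 1] for the squared loss, combined with Lemma 2.2.

**Lemma 5.1** ([21]). With probability at least $1-1/n$, every $u\in\mathcal N_L$ that vanishes at $X_1,\dots,X_n$ satisfies $\int u^2\,d\mu\le Cr_n^2\log^3n$.

**Lemma 5.2.** Let $f\in\mathcal N_L$, and let $\hat f\in\mathcal N_L$ be any estimator with $\hat f(X_i)=f(X_i)$ for all $i$. Then
$$\mathbb E\|\nabla\hat f-\nabla f\|_{L^p}\le C\,\Theta^{\alpha_p},\qquad\Theta=\frac{(L+\log d)\log^6n}{n}.$$

*Proof.* The network $u=(\hat f-f)/2\in\mathcal N_L$ vanishes on the sample. On the event of Lemma 5.1, $\int u^2d\mu\le\varepsilon^2:=Cr_n^2\log^3n$. For $y,\gamma>0$, Lemma 3.3 and Markov's inequality give
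$$\mu(\|\nabla u\|_2>y)\le\mu(\|\nabla u\|_2>y,\ |u|\le\gamma)+\mu(|u|>\gamma)\le\frac{2\gamma}{y^2}+\frac{\varepsilon^2}{\gamma^2}.$$
With $\gamma=(\varepsilon y)^{2/3}$, the right side is $3\varepsilon^{2/3}y^{-4/3}$. Since $\|\nabla u\|_2\le1$,
$$\int\|\nabla u\|_2^{4/3}d\mu\le\frac1n+\int_{1/n}^1\frac{3\varepsilon^{2/3}}{z}\,dz\le C\,\Theta^{1/3}.$$
For $p\le4/3$, use the monotonicity of the $L^p$ norms. For $p\ge4/3$, use $\|\nabla u\|_2^p\le\|\nabla u\|_2^{4/3}$. The complementary event contributes at most $2/n$. ∎

**Lemma 5.3.** There is an absolute constant $C_1\ge1$ with the following property. Let $n$ exceed an absolute constant, $k=\lceil2\log_2n\rceil$, $d\ge k+1$ and $L\ge2$. If $1/n\le\rho\le1$ and the integer $J\ge1$ satisfies $J^4\ge C_1k^5n\rho^3$, then
$$\mathcal E_p\ge c\,\rho^{1/p}/J.$$

*Proof.* We construct two random networks that give the same data and have different gradients.

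*The networks.* Let $M=\lceil4(k+1)n\rho\rceil$, so that $M\le9kn\rho<2^k$. Choose $M$ distinct nonzero vectors $\xi\in\{0,1\}^d$ supported on the coordinates $2,\dots,k+1$. Let $\psi$ be the $2$-periodic function equal to $1-2|y|$ on $[-1,1]$. Put
$$\varphi(x)=M^{-1/2}\big(\psi(\langle\xi,x\rangle)\big)_\xi\in\mathbb R^M .$$
The function $\psi$ has mean $0$ and mean square $1/3$ over a period. For two distinct vectors $\xi$, some coordinate occurs in exactly one of them. Integrating over that coordinate first shows that the corresponding entries of $\varphi$ are orthogonal. Thus
$$\|\varphi(x)\|_2\le1,\qquad\mathbb E\,\varphi(X)\varphi(X)^\top=\frac{I}{3M}. \tag{6}$$

On $[-k,k]$ we have $\psi(y)=\psi(-k)+\sum_{r=-k}^{k-1}c_r\sigma(y-r)$ with $|c_r|\le4$. So $\psi(\langle\xi,x\rangle)$ is computed on $\Omega$ by a network in $17k^2\mathcal N_1$. With $h$ from (4), let
$$g_\theta=h\langle\theta,\varphi\rangle,\qquad f_\theta=\Gamma_{g_\theta},\qquad\theta\in\mathbb R^M.$$
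Since $\|\theta\|_1\le\sqrt M\|\theta\|_2$, Lemma 4.1 gives
$$f_\theta\in\mathcal N_L\quad\text{whenever}\quad17k^2h\|\theta\|_2\le1. \tag{7}$$

*Equal data.* Almost surely, no sample point lies on a kink of $\varphi$ or $s$. Let $S=\{i:|T_i|\le\rho\}$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\varphi(X_i)$ and $\partial_j\varphi(X_i)$, for $i\in S$ and $2\le j\le k+1$.

Draw $\theta\sim N(0,I)$ independently of the sample and put $\theta'=2\Pi\theta-\theta$. Then $\|\theta'\|_2=\|\theta\|_2$, and $\theta'$ is also standard Gaussian and independent of the sample. For $i\in S$, the functions $g_\theta$ and $g_{\theta'}$ have the same value and gradient at $X_i$. For $i\notin S$, both $f_\theta$ and $f_{\theta'}$ have value and gradient zero at $X_i$. So $f_\theta$ and $f_{\theta'}$ give the same data.

*Different gradients.* By Markov's inequality, $|S|\le2n\rho$ with probability at least $1/2$. In that case $\Pi$ has rank at most $M/2$. Let $X=(T,X')$ be an independent test point and put $v=\|(I-\Pi)\varphi(X)\|_2^2$. By (6), $v\le1$, and its mean given such a sample is at least $1/6$. Hence $\mathbb P(v\ge1/12)\ge1/24$.

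Put $A=\langle\Pi\theta,\varphi(X)\rangle$ and $B=\langle(I-\Pi)\theta,\varphi(X)\rangle$. Given the sample and $X$, these are independent centered Gaussians. The variance of $A$ is at most $1$, and that of $B$ is $v$. So
$$\mathbb P(|A|\le1,\ B>2)\ge2c_0$$
for an absolute constant $c_0>0$. On this event,
$$g_\theta(X)=h(A+B)>0,\qquad g_{\theta'}(X)=h(A-B)<-h.$$

The event $D=\{\|\theta\|_2^2\le M/c_0\}$ has probability at least $1-c_0$. On $D$,
$$17k^2h\|\theta\|_2\le C\,(k^5n\rho^3)^{1/2}/J^2\le1,$$
provided $C_1$ is large enough. So both networks belong to $\mathcal N_L$, by (7).

The event $D\cap\{|A|\le1,B>2\}$ has probability at least $c_0$ and is independent of $T$. When it occurs and $|T|<\rho$, Lemma 4.1 gives $\|\nabla f_\theta(X)-\nabla f_{\theta'}(X)\|_2=\lambda/3$ almost surely. The slab $\{|t|<\rho\}$ has measure $\rho$, so Hölder's inequality on the slab yields
$$\mathbb E\,1_D\|\nabla f_\theta-\nabla f_{\theta'}\|_{L^p}\ge\rho^{1/p-1}\cdot c_0\rho\,\frac\lambda3=\frac{c_0\,\rho^{1/p}}{24J}.$$
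Any estimator returns the same field for both networks. By the triangle inequality, the left side is at most twice its worst-case risk over $\mathcal N_L$. ∎

**Theorem 5.1.** Let $n$ exceed an absolute constant, $d\ge3\log_2n$, $L\ge2$ and $1\le p<\infty$. Then
$$c\,\Big(\frac1{n\log^5n}\Big)^{\alpha_p}\le\mathcal E_p\le C\,\Big(\frac{(L+\log d)\log^6n}{n}\Big)^{\alpha_p}.$$
The upper bound is attained without using the gradient labels.

*Proof.* The upper bound is Lemma 5.2. For the lower bound, apply Lemma 5.3 twice.

- The choice $\rho=1$, $J=\lceil(C_1k^5n)^{1/4}\rceil$ gives $\mathcal E_p\ge c\,(k^5n)^{-1/4}$.
- The choice $J=1$, $\rho=(C_1k^5n)^{-1/3}$ gives $\mathcal E_p\ge c\,(k^5n)^{-1/(3p)}$.

Take the larger of the two bounds. ∎

In particular, for fixed $L\ge2$ and $3\log_2n\le d\le n^{O(1)}$, the optimal mean absolute error of the gradient is $n^{-1/4}$ and the optimal root mean square error is $n^{-1/6}$, up to logarithmic factors.

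## 6. Conclusion

We have shown that the norms of the weights control the generalization of the input gradient of a deep ReLU network, with no restriction on its width. At fixed depth the rate is $\sqrt\kappa\,(\log d/n)^{1/4}$, and in high dimension it is exact from two hidden layers on. We have also determined the exponent for two hidden layers in each fixed dimension, and the minimax exponent for learning the gradient in high dimension.

Three problems remain.

1. Theorem 3.1 contains a factor of order at most $L^{3/4}$, while our lower bounds do not grow with $L$. Can this factor be removed?
2. For fixed $d$ and $L\ge3$, our results place the exponent between $1/4$ and $\min\{1/2,(d+3)/(4d)\}$. What is its value?
3. Remark 4.2 concerns the uniform deviation of the Dirichlet energy. Does an exact minimizer of the empirical Ritz loss converge faster than Corollary 3.1 guarantees?
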